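# Generalized Network Flows with One Budget Constraint: A Superpolynomial Lower Bound for Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Megiddo gave a strongly polynomial approximation algorithm for generalized circulation. Its basic step treats the capacity of an edge and a budget on the total cost of the flow in the same way. For networks with capacities alone, an interior point method is now known to reach the exact optimum in strongly polynomial time. We show that the latter result does not extend to a single budget constraint.

We construct generalized networks with at most $m$ edges, one demand node, one capacitated edge and one budget constraint with nonnegative costs, whose central paths have straight line complexity $m^{\Omega(\log\log m)}$. The bound holds for any accuracy fixed in advance. Hence a method that moves along line segments in a wide neighborhood of the central path, for any self-concordant barrier, needs a superpolynomial number of steps to reach the optimum.

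We also show that no exponential bound is possible. If $k$ arbitrary rows are added to a linear program with at most two nonzeros per column, and the resulting program has $\nu$ variables and a bounded feasible region, then its straight line complexity at accuracy $1/\nu$ is at most $\nu^{O(k^2\log^2\nu)}$.

## 1. Introduction

In a *generalized network*, every edge of a digraph has a positive multiplier, and flow is scaled by this multiplier as it crosses the edge. Let $A$ be the matrix that maps a flow $x$ to the vector of net inflows at the nodes. Each column of $A$ has at most two nonzeros, so the dual constraints have two variables per inequality (a TVPI system).

Cohen and Megiddo [5] studied the problem

$$(P)\qquad \begin{array}{rl}\text{Maximize} & t\\ \text{subject to} & Ax=tb\\ & Ux\le d\\ & x\ge 0,\end{array}$$

where $b\ge0$ is a vector of demands and $U$ is a nonnegative matrix with $\ell$ rows. They showed that one uncapacitated flow computation approximates the optimal value $t^*$ within a factor of $\ell$. This step accepts any nonnegative row. The row may be a *capacity*, which involves one edge, or a *budget*, which involves many. For capacities, repeating the step gave a strongly polynomial approximation scheme, and they asked whether the exact optimum can be found in strongly polynomial time.

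Végh [18] gave such an algorithm for generalized flow maximization. Dadush, Koh, Natura, Olver and Végh [6] gave one for minimum-cost generalized flow, and hence for all linear programs with at most two nonzeros per column. Their proof bounds the *straight line complexity* of the central path by a polynomial in the size of the network. This quantity counts the line segments needed to approximate the path multiplicatively. It is a lower bound for path-following methods, and the method of Allamigeon, Dadush, Loho, Natura and Végh [2] attains it up to a polynomial factor.

Strongly polynomial approximation tolerates a budget: Holzhauser and Krumke [11] obtained an approximation scheme even for budget-constrained minimum-cost generalized flow. We ask whether exact path following tolerates a budget as well. It does not, already for $(P)$ with one demand node and $\ell=2$, where one step of [5] gives a factor of two. Our main result, Theorem 4.1, gives such instances with at most $m$ edges and straight line complexity at least

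$$m^{(1/14-o(1))\log_2\log_2 m}.$$

Deleting the budget row leaves a problem covered by [6]. Theorem 4.4 complements this with a quasi-polynomial upper bound for any fixed number of additional rows. Table 1 summarizes the situation.

| Constraint matrix ($\nu$ columns) | Worst-case straight line complexity | Source |
|---|---|---|
| two nonzeros per column | $\nu^{O(1)}$ | [6] |
| the same, plus one nonnegative row | at least $\nu^{\Omega(\log\log\nu)}$ | Theorem 4.1 |
| the same, plus $k$ arbitrary rows | at most $\nu^{O(k^2\log^2\nu)}$ | Theorem 4.4 |
| arbitrary | $2^{\Omega(\nu)}$ | [1, 3] |

Table 1: Bounds at inverse polynomial accuracy, for bounded feasible regions

Exponential lower bounds for general linear programs are due to Allamigeon, Benchimol, Gaubert and Joswig [1] and to Allamigeon, Gaubert and Vandame [3]. Kaul and Végh [12] recently proved one for Markov decision processes. None of these examples becomes a TVPI system when a bounded number of variables or inequalities is deleted. As in [1, 12], we make one coordinate of the central path bend at many separate scales, but we need a different mechanism to do so.

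Carstensen [4] and Mulmuley and Shah [14] showed that a parametric shortest path can have superpolynomially many breakpoints. This does not bound straight line complexity, since one segment may approximate many pieces. We do use their idea of sharing a subnetwork among many disjoint paths that shift together. In our setting the shifts are noncommuting affine maps. We organize them by an almost invariant (Følner) set for the affine group. Such sets were used by Klawe [13] to limit the expansion of affine graphs, and by Murphy [15] to construct grids with many rich lines.

Section 2 defines straight line complexity. Section 3 contains the main construction, which is expressed in terms of node prices. Section 4 turns it into a flow problem and proves the upper bound. Section 5 discusses what remains open.

## 2. Straight line complexity

Consider a linear program in standard form, with $\nu$ nonnegative variables and a nonempty bounded feasible region. For $(P)$ with one demand node, we eliminate $t$ by the equation of that node and count the slacks of $Ux\le d$ among the variables. For a feasible $x$, let $\mathrm{gap}(x)\ge0$ be the difference between the optimal value and the value of $x$. The next definition follows [2, 6].

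**Definition 2.1** For $g\ge0$, let
$$x_i^{\max}(g)=\max\{x_i \mid x\text{ is feasible and }\mathrm{gap}(x)\le g\}.$$
Let $0<\eta\le1$.

i. For $f:R_{\ge0}\to R_{\ge0}$, the *straight line complexity* $\mathrm{SLC}_\eta(f)$ is the least number of pieces of a continuous piecewise linear function lying between $\eta f$ and $f$. The straight line complexity of the program at accuracy $\eta$ is $\max_i\mathrm{SLC}_\eta(x_i^{\max})$.

ii. A feasible point $x$ is *$\eta$-central* if $x_i\ge\eta\,x_i^{\max}(\mathrm{gap}(x))$ for all $i$.

Path-following methods move through $\eta$-central points. The wide neighborhood of the logarithmic central path consists of the strictly feasible primal-dual pairs $(x,s)$ with $x_is_i\ge(1-\theta)x^Ts/\nu$ for all $i$, where $0<\theta<1$. If $\mathrm{gap}(x')\le\mathrm{gap}(x)$, then $x_i's_i\le x'^Ts\le x^Ts$. Hence $x$ is $\eta$-central for $\eta=(1-\theta)/\nu$. The same holds for the wide neighborhoods of any self-concordant barrier, with $\eta$ depending also on the barrier parameter [2, Section 10].

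**Definition 2.2** Let $Q>1$. A sequence of pairs of positive numbers $(\alpha_j,\beta_j)$, $j=1,\dots,N$, is *$Q$-separated* if $\alpha_{j+1}\le\alpha_j/Q$ and $\beta_{j+1}\ge Q\beta_j$ for all $j<N$.

**Proposition 2.3** *Let $(\alpha_j,\beta_j)_{j=1}^N$ be $Q$-separated, where $Q>6/\eta$, and put $g_j=\alpha_j/\beta_j$. Suppose that $f=x_i^{\max}$ satisfies $\alpha_j\le f(g_j)\le3\alpha_j$ for all $j$. Then $\mathrm{SLC}_\eta(f)\ge N/2$. Moreover, every polygonal path of $\eta$-central points from gap at least $g_1$ to gap at most $g_N$ has at least $N/2$ segments.*

*Proof:* Suppose that an affine function $L$ lies between $\eta f$ and $f$ at three consecutive points $g_{j+1}<g_j<g_{j-1}$. Write $g_j$ as a convex combination of the other two. The coefficient of $g_{j-1}$ is at most $g_j/g_{j-1}$, so
$$L(g_j)\le3\alpha_{j+1}+3\alpha_{j-1}\frac{g_j}{g_{j-1}}=3\alpha_{j+1}+3\alpha_j\frac{\beta_{j-1}}{\beta_j}\le\frac{6\alpha_j}{Q}<\eta f(g_j).$$
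This is a contradiction. Hence a linear piece covers at most two of the $g_j$.

On a segment along which the gap is not constant, $x_i$ is an affine function of the gap. If the segment consists of $\eta$-central points, this function lies between $\eta f$ and $f$. Thus each segment attains at most two of the gaps $g_j$, whereas the path attains all of them. ∎

## 3. Price circuits

In an acyclic generalized network, the cheapest way to deliver a unit of flow to a node is found by applying increasing affine maps to the prices of its predecessors and taking a minimum. We first study such computations on their own. All numerical data in this section are rational.

**Definition 3.1** A *price circuit* consists of layers $V_0,\dots,V_T$. The elements of $V_0$ are *inputs*, the others are *gates*, and the gates of $V_T$ are *outputs*. A gate $v\in V_k$ has a nonempty set of predecessors $I(v)\subseteq V_{k-1}$, a *slope* $a_v>0$ and a *constant* $c_v$. Its value is
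$$\pi_v=a_v\min_{u\in I(v)}\pi_u+c_v.$$
The *fan-in* is the largest $|I(v)|$. A circuit with one input and one output is *scalar*.

A scalar circuit computes a strictly increasing function of its input. Fix an integer $q\ge2$, and put
$$w=q\binom{2q^2-1}{q^2},\qquad\text{so that}\qquad q\le w\le q\,4^{q^2}.$$
The *weight* of a circuit is $\sum_{k\ge1}\lceil|V_k|/w\rceil$. A circuit of weight $W$ has at most $wW$ gates. The indices $r$ and $s$ below range over $0,\dots,q-1$.

**Theorem 3.2** *For every integer $h\ge0$ and every $Q>1$, there are a scalar circuit of fan-in at most $q$ and weight at most $16^h$, and a $Q$-separated sequence $(\alpha_j,\beta_j)$ of length $q^h$, such that the function $F$ computed by the circuit satisfies*
$$F(\beta_j)=-\alpha_j\qquad(j=1,\dots,q^h).$$

The induction step makes a circuit repeat its behavior near $q$ different centers, while its weight grows by a factor independent of $q$. Taking a minimum works equally well near any center. Multiplying by a slope does not, because it moves the center by an amount that depends on both the gate and the center.

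We therefore put the centers in geometric progression and follow each multiplication by a piecewise linear imitation of the logarithm. The displacement then becomes independent of the center, and can be subtracted. The imitation has $q$ pieces, and these must be shared among many gates.

### 3.1. Sharing affine maps

The following proposition realizes two families of $q$ affine maps on $w$ channels, using only $O(w)$ maps in all.

**Proposition 3.3** *Let $R>0$, and let*
$$\gamma_r(x)=R^{-r}x+c_r,\qquad\gamma_r'(x)=R^{-r}x+c_r'$$
*with arbitrary constants $c_r,c_r'$. There are disjoint sets $L$ and $K$ with $|L|=w$ and $|K|\le4w$, injections $\iota_r:L\to K$, and increasing affine maps $\phi_p,\psi_p$ $(p\in L\cup K)$, such that whenever $v=\iota_r(i)$,*
$$\phi_v^{-1}\circ\phi_i=\gamma_r,\qquad\psi_i^{-1}\circ\psi_v=\gamma_r'.\tag{1}$$

*Proof:* Consider pairs $(e,\xi)$, where $e$ is an integer and $\xi$ is a $q\times q$ matrix of nonnegative integers, with rows and columns indexed from $0$. Let $|\xi|$ be the sum of the entries. Put
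$$L=\{(e,\xi)\mid 0\le e<q,\ |\xi|=q^2\},\qquad K=\{(e,\xi)\mid 0\le e<2q,\ |\xi|=q^2+1\}.$$
Then $|L|=w$, and
$$|K|=2q\binom{2q^2}{q^2+1}=\frac{4q^2}{q^2+1}\,w\le4w.$$

Define $\iota_r(e,\xi)=(e+r,\xi')$, where $\xi'$ is obtained from $\xi$ by adding one to the entry $(e,r)$. For fixed $r$, the image determines $e$ and then $\xi$, so $\iota_r$ is injective. For $p=(e,\xi)$, let
$$\phi_p(x)=R^ex-\sum_{j,s}\xi_{js}R^{j+s}c_s,\qquad\psi_p(x)=R^{-e}x+\sum_{j,s}\xi_{js}R^{-j}c_s'.$$

Let $i=(e,\xi)$ and $v=\iota_r(i)$. Passing from $i$ to $v$ increases the first sum by $R^{e+r}c_r$ and the second by $R^{-e}c_r'$. Since
$$R^{e+r}\gamma_r(x)=R^ex+R^{e+r}c_r,\qquad R^{-e}\gamma_r'(x)=R^{-e-r}x+R^{-e}c_r',$$
we get $\phi_v\circ\gamma_r=\phi_i$ and $\psi_i\circ\gamma_r'=\psi_v$. ∎

### 3.2. Multiplying near many centers

**Proposition 3.4** *Let $a_i>0$ $(i\in B)$ be finitely many slopes, and let $Z>0$. There are numbers $R\ge2$ and $\kappa>0$ with the following property. Suppose that*
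$$z_{r+1}-z_r\ge2\quad(0\le r<q-1),\qquad z_{q-1}-z_0\le Z.$$
*Then there is a circuit with three layers of gates, with inputs and outputs indexed by $B$, such that:*

i. *Its fan-in is at most $q$ and its weight is at most $6\lceil|B|/w\rceil$.*

ii. *Its first layer of gates is indexed by $B$, and gate $i$ of that layer reads only input $i$.*

iii. *For every $r$ and all $\delta_i\in[-\frac12,\frac12]$, the inputs $R^{2r}+\delta_i$ $(i\in B)$ produce the outputs*
$$z_r+\kappa R^{-2r}a_i\delta_i\qquad(i\in B).$$

Note that $R$ and $\kappa$ are chosen before the numbers $z_r$.

*Proof:* Choose $\kappa$ so that $\bar a_i=\kappa a_i\le2/3$ for all $i$. Put $\rho=\min_i\bar a_i/2$ and $R=\max\{2/\rho,\ Z+2\}$. Apply Proposition 3.3 to
$$\gamma_s(x)=R^{-s}x+R^s,\qquad\gamma_s'(x)=R^{-s}x+z_s.$$

Split $B$ into $\lceil|B|/w\rceil$ groups of size at most $w$. The groups are treated separately, with the same $R$ and $\kappa$. Identify a group with a subset of $L$, and build the following gates.

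* For each $i$ in the group, a first-layer gate applies $x\mapsto\phi_i(\bar a_ix)$ to input $i$.
* For each $v$ of the form $\iota_s(i)$, with $i$ in the group, there is a second-layer gate. Its predecessors are all $i$ in the group with $\iota_s(i)=v$ for some $s$. It applies $\psi_v\circ\phi_v^{-1}$ to their minimum.
* For each $i$ in the group, an output gate has the predecessors $\iota_0(i),\dots,\iota_{q-1}(i)$. It applies $x\mapsto\psi_i^{-1}(x)-1-\bar a_i$ to their minimum.

The maps $\iota_s$ are injective and $|K|\le4w$, so i and ii hold.

To prove iii, fix $r$ and put $y_i=\bar a_i(1+R^{-2r}\delta_i)$. Then $\rho\le y_i\le1$, and first-layer gate $i$ has the value $\phi_i(R^{2r}y_i)$. By (1), second-layer gate $v$ has the value $\psi_v(M_v)$, where
$$M_v=\min_{(i,s):\ \iota_s(i)=v}\left(R^{2r-s}y_i+R^s\right).$$
A term with $s=r$ equals $R^r(1+y_i)\le2R^r$, and there is at most one such term. A term with $s>r$ is at least $R^{r+1}\ge2R^r$. A term with $s<r$ is at least $\rho R^{r+1}\ge2R^r$. Therefore
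$$M_v\ge R^r\ \text{ for all }v,\qquad M_{\iota_r(i)}=R^r(1+y_i).$$

By (1) again, output $i$ equals
$$\min_s\left(R^{-s}M_{\iota_s(i)}+z_s\right)-1-\bar a_i.$$
The term with $s=r$ equals $z_r+1+y_i\le z_r+2$. A term with $s>r$ is at least $z_s\ge z_r+2$. A term with $s<r$ is at least $R+z_s\ge z_r+2$. Hence the output is
$$z_r+y_i-\bar a_i=z_r+\kappa R^{-2r}a_i\delta_i.\qquad∎$$

We now apply this to every layer of a circuit.

**Proposition 3.5** *Let $F$ be computed by a scalar circuit of weight $W$ and fan-in at most $q$, and let $\mathcal X$ be a finite set of numbers. There are a scalar circuit of weight at most $12W$ and fan-in at most $q$, computing a function $F^*$, and numbers $R\ge2$, $\sigma>0$ and $\sigma_r>0$, such that for all $r$ and all $\beta\in\mathcal X$,*
$$F^*(R^{2r}+\sigma_r\beta)=4^r+\sigma F(\beta),\qquad|\sigma_r\beta|\le\tfrac12,\qquad|\sigma F(\beta)|\le\tfrac12.$$

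*Proof:* We first arrange that all gates in a layer have the same constant. Choose $D>\max_v|c_v|$, and put $a_v''=1+c_v/D>0$ and $a_v'=a_v/a_v''$. Then
$$a_vx+c_v=a_v''(a_v'x+D)-D.$$
So each layer can be replaced by two layers, with constants $D$ and $-D$. This doubles the weight. Denote the new layers by $V_0,\dots,V_T$, the constant of $V_k$ by $c_k$, and the value of $v$ on input $\beta$ by $\pi_v(\beta)$.

Put $R_T=2$. For $k=T,\dots,1$, apply Proposition 3.4 to the slopes of $V_k$ with $Z=R_k^{2q}$, and call the resulting numbers $R_{k-1}$ and $\kappa_k$. For $\sigma>0$, define
$$\sigma_{T,r}=\sigma,\qquad\sigma_{k-1,r}=\sigma_{k,r}R_{k-1}^{2r}/\kappa_k.$$
These numbers are fixed multiples of $\sigma$. Choose $\sigma$ so small that, for all $r$ and all $\beta\in\mathcal X$,
$$\sigma_{k,r}|c_k|\le\tfrac12\quad(1\le k\le T),\qquad\sigma_{k,r}|\pi_v(\beta)|\le\tfrac12\quad(0\le k\le T,\ v\in V_k).$$

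For layer $k$, put $z_r=R_k^{2r}+\sigma_{k,r}c_k$. Consecutive numbers $R_k^{2r}$ differ by at least $3$, so consecutive $z_r$ differ by at least $2$. Also $z_{q-1}-z_0\le R_k^{2q}$. Let $C_k$ be the circuit given by Proposition 3.4 for these $z_r$.

Connect $C_1,\dots,C_T$ in series. For $k>1$, first-layer gate $v$ of $C_k$ takes as predecessors the outputs $u\in I(v)$ of $C_{k-1}$. For $k=1$ it reads the single input. The resulting circuit has weight at most $12W$ and fan-in at most $q$.

Fix $r$ and $\beta\in\mathcal X$, and supply the input $R_0^{2r}+\sigma_{0,r}\beta$. We claim that output $v$ of $C_k$ has the value
$$R_k^{2r}+\sigma_{k,r}\pi_v(\beta).$$
For $k=0$ this expression is the input itself. Assume the claim for $k-1$. The minimum read by first-layer gate $v$ of $C_k$ is then $R_{k-1}^{2r}+\delta_v$, where
$$\delta_v=\sigma_{k-1,r}\min_{u\in I(v)}\pi_u(\beta),\qquad|\delta_v|\le\tfrac12.$$
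By Proposition 3.4, output $v$ of $C_k$ is
$$z_r+\kappa_kR_{k-1}^{-2r}a_v\delta_v=R_k^{2r}+\sigma_{k,r}\Big(c_k+a_v\min_{u\in I(v)}\pi_u(\beta)\Big).$$
This proves the claim. The case $k=T$ gives the proposition, with $R=R_0$ and $\sigma_r=\sigma_{0,r}$. ∎

### 3.3. Completing the induction

*Proof of Theorem 3.2:* For $h=0$, take $F(\beta)=\beta-2$ and $\alpha_1=\beta_1=1$.

Suppose that a circuit of weight $W$ computes a function $F$ with $F(\beta_j)=-\alpha_j$, for a $Q$-separated sequence of length $N$. Apply Proposition 3.5 with $\mathcal X=\{\beta_1,\dots,\beta_N\}$. We compose $F^*$ with an entry map and an exit map.

*The entry map.* Put $\lambda_0=1$. Choose $\lambda_1,\dots,\lambda_{q-1}$ in turn so large that
$$\lambda_r\beta_1\ge Q\lambda_{r-1}\beta_N,\qquad\sigma_s\lambda_r\beta_1/\lambda_s\ge R^{2r}+1\quad(s<r).$$
Let
$$E_{\rm in}(x)=\min_s\left(R^{2s}+\sigma_sx/\lambda_s\right).$$
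At $x=\lambda_r\beta_j$, the term with $s=r$ is at most $R^{2r}+\frac12$, and all other terms are at least $R^{2r}+1$. Hence $E_{\rm in}(\lambda_r\beta_j)=R^{2r}+\sigma_r\beta_j$.

*The exit map.* Put $\mu_0=1$. Choose positive $\mu_1,\dots,\mu_{q-1}$ in turn so small that
$$\mu_s\alpha_1\le\mu_{s-1}\alpha_N/Q,\qquad\mu_s4^s/\sigma\le\mu_{s-1}\alpha_N.$$
In particular, the $\mu_s$ decrease. Let
$$E_{\rm out}(x)=\min_s\ \mu_s(x-4^s)/\sigma.$$
Take $x=4^r-\sigma\alpha_j$, which is at least $4^r-\frac12$. The term with $s=r$ equals $-\mu_r\alpha_j$. Terms with $s<r$ are positive. A term with $s>r$ is at least
$$-\mu_s4^s/\sigma\ge-\mu_r\alpha_N\ge-\mu_r\alpha_j.$$
Hence $E_{\rm out}(4^r-\sigma\alpha_j)=-\mu_r\alpha_j$.

It follows that $E_{\rm out}\circ F^*\circ E_{\rm in}$ maps $\lambda_r\beta_j$ to $-\mu_r\alpha_j$. The $qN$ pairs $(\mu_r\alpha_j,\lambda_r\beta_j)$, in the lexicographic order of $(r,j)$, are $Q$-separated.

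Each of the two new maps takes one layer of $q$ gates and one layer with a single gate. The fan-in remains at most $q$, and the weight is at most $12W+4\le16W$. ∎

## 4. Generalized circulation with a budget

### 4.1. The lower bound

**Theorem 4.1** *Let $q\ge2$ be an integer and let $\eta,\epsilon\in(0,1)$. There is an instance of $(P)$ with rational data, at most $2^{7q^2}$ edges and one demand node, in which $U$ consists of one capacity row and one nonnegative budget row. Its feasible region is bounded and has a point with all flows and slacks positive. Moreover:*

i. *Its straight line complexity at accuracy $\eta$ is at least $\frac12q^{q^2}$.*

ii. *For some $\delta>0$, every polygonal path of $\eta$-central points from a flow with $t\le(1-\epsilon)t^*$ to a flow with $t\ge(1-\delta)t^*$ has at least $\frac12q^{q^2}$ segments.*

Given a large $m$, take the largest $q$ with $2^{7q^2}\le m$. Then
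$$\tfrac12q^{q^2}=m^{(1/14-o(1))\log_2\log_2m}.$$
The bound on the number of edges does not involve $\eta$ or $\epsilon$, so these may be arbitrary positive functions of $m$.

**The network.** Take the circuit of Theorem 3.2 with $h=q^2$ and $Q>6/\eta$. Denote its input by $v_{\rm in}$ and its output by $v_{\rm out}$, and delete the gates that have no path to $v_{\rm out}$.

Put $H=-F(0)$. Since $F$ is strictly increasing, $H>\alpha_1$. Scaling the slope and the constant of the output gate by a positive factor scales $H$ and all the $\alpha_j$ by that factor. We may therefore assume that $H\le\epsilon\beta_1$. With $g_j=\alpha_j/\beta_j$, this gives $g_1<\epsilon$.

The nodes of the network are $v_{\rm in}$ and the gates. Call a pair $e=(u,v)$ with $u\in I(v)$ a *wire*, and define
$$p_e(\beta)=\pi_u(\beta)+\frac{c_v-\pi_v(\beta)}{a_v}.$$
Then $p_e(\beta)\ge0$, with equality when $u$ attains the minimum at $v$ on input $\beta$. The edges are as follows.

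* Each wire $e=(u,v)$ is an edge with multiplier $1/a_v$ and cost $p_e(0)$.
* There is a loop at $v_{\rm out}$ with multiplier $2$ and cost $H$.
* There is a *return edge* $(v_{\rm out},v_{\rm in})$ with multiplier $1$, cost $0$ and capacity $1$.

Costs are charged per unit of flow entering an edge. The node $v_{\rm in}$ has demand $1$, and all other demands are $0$. The budget constraint says that the total cost is at most $H$.

The number of edges is at most
$$qw16^{q^2}+2\le q^264^{q^2}+2\le2^{7q^2}.$$

**Correctness.** For a feasible flow $x$, let $X$ be the flow that leaves $v_{\rm in}$ on wires, $Y$ the flow that arrives at $v_{\rm out}$ on wires, and $Z$ the flow that enters the loop. The return edge carries $Y+Z$, and its slack is $\omega=1-Y-Z\ge0$. Thus
$$t=Y+Z-X=1-\omega-X.$$
The flow with $Z=1$ and nothing on the wires is feasible. Hence
$$t^*=1,\qquad\mathrm{gap}(x)=\omega+X.$$

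Every wire lies on a path from $v_{\rm in}$ to $v_{\rm out}$. The wires form an acyclic graph and $Y\le1$, so the feasible region is bounded. Taking $Z=\frac12$ and sending small amounts along all these paths gives a point with all flows and slacks positive.

Let $S$ be the slack of the budget constraint.

**Proposition 4.2** *For every $j$, $\ \alpha_j\le S^{\max}(g_j)\le2\alpha_j$.*

*Proof:* All sums in this proof are over wires. By flow conservation at the nodes other than $v_{\rm in}$ and $v_{\rm out}$, for every $\beta$,
$$\sum_{e=(u,v)}x_e\Big(\pi_u(\beta)-\frac{\pi_v(\beta)}{a_v}\Big)=\beta X-F(\beta)Y.$$
Subtracting the same identity for $\beta=0$ gives
$$\sum_ex_ep_e(\beta)-\sum_ex_ep_e(0)=\beta X-F(\beta)Y-HY.$$
Since $S=H-HZ-\sum_ex_ep_e(0)$, the choice $\beta=\beta_j$ yields
$$S=H\omega+\beta_jX+\alpha_jY-\sum_ex_ep_e(\beta_j).\tag{2}$$
This identity uses only flow conservation.

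Suppose that $x$ is feasible and $\omega+X\le g_j$. We have $H\le\beta_j$ and $Y\le1$, so (2) gives $S\le\beta_jg_j+\alpha_j=2\alpha_j$.

For the lower bound, start at $v_{\rm out}$ and follow predecessors that attain the minimum on input $\beta_j$. This traces a path from $v_{\rm in}$ to $v_{\rm out}$ on which $p_e(\beta_j)=0$. Send as much flow along it as the conditions $X\le g_j$ and $Y\le1$ permit, and put $Z=1-Y$. Then $\omega=0$, and one of the two conditions is tight. By (2),
$$S=\beta_jX+\alpha_jY\ge\alpha_j.$$
In particular the flow is feasible, and its gap is at most $g_j$. ∎

Theorem 4.1 now follows from Proposition 2.3, with $N=q^{q^2}$ and $\delta=g_N$.

**Remark 4.3** Two features of the instance can be removed.

i. *The budget can be made to lower the optimum.* The function $S^{\max}$ is continuous, concave and nondecreasing. It vanishes at $0$, since gap $0$ forces $X=Y=0$ and $Z=1$, and it is positive elsewhere. Reduce the budget by a small $\zeta>0$. The optimal value drops by the least $g_\zeta>0$ with $S^{\max}(g_\zeta)=\zeta$, and the new function is $S^{\max}(g+g_\zeta)-\zeta$. Since $g_\zeta\to0$ as $\zeta\to0$, Proposition 2.3 applies for small $\zeta$, with the pairs $(\frac34\alpha_j,\frac34\beta_j)$.

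ii. *The network can be made acyclic and lossy,* if an unlimited source is allowed. Add such a source and a new sink, and move the demand to the sink. Replace the loop by an edge of cost $H$ from the source to $v_{\rm out}$, and redirect the return edge to the sink. Add an edge of capacity $1$ from the source to $v_{\rm in}$, and an edge from $v_{\rm in}$ to the sink, both of cost $0$. These four edges have multiplier $1$. Now $t^*=2$ and the gap is $\omega+X+\omega'$, where $\omega'$ is the slack of the second capacity. The proof of Proposition 4.2 applies, with $\omega'=0$ in the lower bound. Changing the units at the nodes in topological order makes all multipliers at most $1$, and only rescales the variables and the objective.

### 4.2. An upper bound

**Theorem 4.4** *Consider the problem of maximizing $c^Tx$ subject to $Ax=b$, $Ux=d$ and $x\ge0$, with $\nu\ge2$ variables and a nonempty bounded feasible region. Suppose that $A$ has at most two nonzeros per column and $U$ has $k\ge1$ rows. Then for every $i$,*
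$$\mathrm{SLC}_{1/\nu}(x_i^{\max})\le\nu^{O(k^2\log^2\nu)}.$$

The signs of the entries are arbitrary, so the bidirected networks of [5] are included. Edge capacities do not count toward $k$. Indeed, given a capacity equation $x_e+\bar x_e=u_e$, we may substitute $u_e-\bar x_e$ for $x_e$ at one end of the edge, which leaves at most two nonzeros in both columns. The theorem therefore covers $(P)$ with one demand node, arbitrary capacities and $k$ budgets.

We need a fact about parametric TVPI systems. Its proof uses the doubling argument of Nelson [16] and Gusfield [9]. See [7] for a related bound on shortest paths with several parameters.

**Proposition 4.5** *Consider a TVPI system of $\nu\ge2$ inequalities whose right-hand sides are linear forms in $\lambda\in R^D$. There is a set of $\nu^{O(D\log^2\nu)}$ linear forms whose signs at $\lambda$ determine whether the system is solvable.*

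*Proof:* We first make the system monotone, as in [10]. Introduce variables $\pi_i^+$ and $\pi_i^-$, standing for $\pi_i$ and $-\pi_i$. Write each inequality twice in these variables, once with the coefficient signs $(+,-)$ and once with $(-,+)$. A solution of the old system gives one of the new system. Conversely, averaging the two copies shows that $(\pi^+-\pi^-)/2$ solves the old system.

After scaling, every inequality has the form $\pi_v\le a\pi_u+c(\lambda)$, with $a>0$ and $c$ linear. Those with fewer than two variables have $u=v$. We regard the inequalities as edges $(u,v)$ of a digraph with at most $n=4\nu$ nodes and at most $n$ edges.

A walk from $u$ to $v$ bounds $\pi_v$ by an increasing affine function of $\pi_u$, which we call its *line*. The slope of the line does not depend on $\lambda$, and its intercept is linear in $\lambda$. Let $F^j_{uv}$ be the lower envelope of the lines of all walks from $u$ to $v$ with at most $2^j$ edges. The empty walk is included when $u=v$, and $F^j_{uv}=+\infty$ if there is no walk. Then
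$$F^{j+1}_{uv}=\min_zF^j_{zv}\circ F^j_{uz}.$$
Composing two increasing concave piecewise linear functions at most adds their numbers of pieces, and so does taking their minimum. Hence, for each $\lambda$, $F^j_{uv}$ has at most $(2n)^{j+1}$ pieces. Put $T=\lceil\log_2n\rceil$ and $p=(2n)^{T+1}=\nu^{O(\log\nu)}$.

For $j=0,\dots,T$ we partition $R^D$ into classes. Within a class, each $F^j_{uv}$ will be the envelope of a fixed list of at most $p$ walks. For $j=0$ one class suffices.

Consider a class at stage $j$. For each pair $(u,v)$, concatenation gives at most $np^2$ candidate walks for stage $j+1$. Which candidates form the envelope is determined by the vertical order of parallel lines and the horizontal order of the intersection points. Among identical lines we keep the first in a fixed order. Each of these comparisons is the sign of a linear form in $\lambda$. Thus $J=\nu^{O(\log\nu)}$ forms suffice for all pairs $(u,v)$, and we split the class according to their signs. A set of $J$ forms on $R^D$ has at most $(2J+1)^D$ sign vectors. So each stage has at most $(2J+1)^{DT}=\nu^{O(D\log^2\nu)}$ classes.

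Finally we use Shostak's criterion [17], in the following form. The system is solvable if and only if, for all $u$ and $v$, the system
$$\pi_u\le F^T_{uu}(\pi_u),\qquad\pi_v\le F^T_{uv}(\pi_u),\qquad\pi_v\le F^T_{vv}(\pi_v)\tag{3}$$
is solvable. Necessity is clear. For sufficiency, note that a Farkas certificate of infeasibility is a generalized circulation of negative cost. Such a circulation decomposes into flows on simple cycles of unit gain and flows on two simple cycles joined by a simple, possibly empty, path [8]. One of these flows has negative cost, and it makes some system (3) infeasible.

Within a final class, each system (3) consists of at most $3p$ fixed inequalities in at most two variables. By Farkas' lemma, its solvability is determined by the signs of one linear form for each minimal positively dependent set of left-hand sides. Such sets have at most three members. Collecting the forms used in all classes at all stages proves the proposition. ∎

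*Proof of Theorem 4.4:* We use the device of Cohen and Megiddo [5], which replaces many capacities by their normalized sum. Let $x^*$ be an optimal solution, with support $B$. Let $y\ge0$ and $z\ge0$ be vectors in $R^\nu$, with $z$ supported on $B$. Define
$$\begin{array}{rl}G(g)=\text{maximum of} & y_i-z_i\\ \text{subject to} & A(y-z)=0,\quad U(y-z)=0\\ & -c^T(y-z)\le g\\ & \sum_{j\in B}z_j/x_j^*\le1.\end{array}$$

If $(y,z)$ is feasible here, then $x^*+y-z$ is feasible for the original program and has gap at most $g$. Conversely, if $x$ is feasible with gap at most $g$, then the positive and negative parts of $(x-x^*)/\nu$ are feasible here. Therefore
$$x_i^{\max}(g)/\nu\le x_i^*+G(g)\le x_i^{\max}(g).$$
It remains to count the pieces of $G$.

By duality, $G(g)$ is the minimum of $\alpha g+\beta$ over a polyhedron $\Lambda\subseteq R^{k+2}$ that does not depend on $g$. The points of $\Lambda$ are triples $(\alpha,\beta,\mu)$, where $\alpha,\beta\ge0$ are the multipliers of the two inequalities and $\mu\in R^k$ holds the multipliers of the rows of $U$. Such a triple belongs to $\Lambda$ if and only if it can be completed to a dual solution by multipliers for the rows of $A$. This is a TVPI system with at most $2\nu$ inequalities, whose right-hand sides are linear in $(\alpha,\beta,\mu,1)$.

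By Proposition 4.5, $\Lambda$ is a union of faces of an arrangement of $M=\nu^{O(k\log^2\nu)}$ hyperplanes in $R^{k+2}$. We include the coordinate hyperplanes in the arrangement, so that the closure of every face is a pointed polyhedron. Since $\Lambda$ is closed, the minimum is attained, for each $g$, at a vertex of the arrangement that lies in $\Lambda$. There are at most $M^{k+2}$ vertices. Hence $G$ is the minimum of $\nu^{O(k^2\log^2\nu)}$ affine functions. ∎

Given a strictly feasible primal-dual pair in the $\ell_2$-neighborhood of radius $1/6$ of the central path, the method of [2, Theorem 1.4] finds an optimal solution in
$$O\Big(\sqrt\nu\,\log(\nu/\eta)\sum_i\mathrm{SLC}_\eta(x_i^{\max})\Big)$$
iterations, for every $\eta\in(0,1]$. From such a start, it therefore solves the programs of Theorem 4.4 in $\nu^{O(k^2\log^2\nu)}$ iterations, whatever the sizes of the numbers.

## 5. Concluding remarks

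Capacities and budgets are interchangeable in the approximation step of Cohen and Megiddo, but they differ for path following. With one demand node, any number of capacities leaves the straight line complexity polynomial [6]. One budget can make it superpolynomial, and a fixed number of budgets leaves it quasi-polynomial.

The lower bound concerns methods whose trajectories stay near the central path of the given formulation. It does not rule out strongly polynomial algorithms of other kinds. The numbers in our instances have superpolynomial length, as they must, since path following is polynomial in the length of the input.

For one budget we have not determined the exact order of growth. The exponent of $m$ lies between $\Omega(\log\log m)$ and $O(\log^2m)$. The double logarithm comes from Proposition 3.3, where $q$ affine maps are shared among $2^{O(q^2)}$ channels. A substantially larger lower bound would seem to require a different way of sharing them.

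## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022. Full version: arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. 54th ACM Symposium on Theory of Computing*, 2022.

[4] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[5] E. Cohen and N. Megiddo. New algorithms for generalized network flows. *Math. Prog.*, 64:325–336, 1994.

[6] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. 56th ACM Symposium on Theory of Computing*, pages 1561–1572, 2024.

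[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019.

[8] M. Gondran and M. Minoux. *Graphs and Algorithms*. Wiley, 1984.

[9] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[10] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Prog.*, 62:69–83, 1993.

[11] M. Holzhauser and S. O. Krumke. A generalized approximation framework for fractional network flow and packing problems. arXiv:1612.05474, 2016.

[12] M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[13] M. Klawe. Limitations on explicit constructions of expanding graphs. *SIAM J. Comput.*, 13:156–166, 1984.

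[14] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. System Sci.*, 63:253–267, 2001.

[15] B. Murphy. Upper and lower bounds for rich lines in grids. arXiv:1709.10438, 2017.

[16] C. G. Nelson. An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem. Technical report, Stanford University, 1978.

[17] R. Shostak. Deciding linear inequalities by computing loop residues. *J. ACM*, 28:769–779, 1981.

[18] L. A. Végh. A strongly polynomial algorithm for generalized flow maximization. *Math. Oper. Res.*, 42:179–211, 2017.
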